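# Sharp Lower Bounds for the Probability of Instability of a Bounded Karush–Kuhn–Tucker Point Set in Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an indefinite quadratic program in $n$ variables in which some constraints $Fx\ge d$ are fixed and all other data are perturbed. Suppose that its Karush–Kuhn–Tucker point set is bounded but not upper semicontinuous. We prove that a uniformly distributed perturbation of small size $\varepsilon$ exposes the instability with probability at least $\gamma\varepsilon^\kappa$, where $\gamma>0$ depends on the problem. Here $\kappa=0$ if the problem has a solution, $\kappa=1$ if it is feasible, and $\kappa=\max\{1,\,n/2,\,n-\operatorname{rank}F\}$ in general. Examples show that the second exponent is best possible for $n\ge3$, and the third for all values of $n$ and $\operatorname{rank}F$.

## 1. Introduction

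Let $D\in\mathbb R^{n\times n}$ be symmetric, and let $A\in\mathbb R^{m\times n}$, $F\in\mathbb R^{s\times n}$, $c\in\mathbb R^n$, $b\in\mathbb R^m$, $d\in\mathbb R^s$. Our object is the quadratic program

$$\begin{cases}\text{Minimize } f(x):=\frac12x^TDx+c^Tx\\ \text{subject to } Ax\ge b,\ Fx\ge d.\end{cases}\tag{1.1}$$

The polyhedron $P=\{x:Fx\ge d\}$ is fixed and nonempty, while $p=(D,A,c,b)$ is a parameter. The problem is *canonical* if $Fx\ge d$ is the system $x\ge0$. We write $X$ for the feasible set and $C$ for the cone $\{x:Ax\ge0,\ Fx\ge0\}$. The *Karush–Kuhn–Tucker (KKT) point set* $S(p)$ consists of those $x\in X$ for which some $u\ge0$, $v\ge0$ satisfy

$$Dx+c=A^Tu+F^Tv,\qquad u^T(Ax-b)+v^T(Fx-d)=0.$$

It is closed, being a finite union of polyhedra. The KKT point set of the homogeneous problem, in which $c,b,d$ are replaced by zero, is denoted by $S_0$.

Tam and Yen studied the upper semicontinuity (u.s.c.) of $S$ in [10] for canonical problems and in [11] for (1.1); see also the monograph [7]. They proved that if $S(p)$ is bounded, $S$ is u.s.c. at $p$, and $Fx=d$ is solvable, then $S_0=\{0\}$. They asked whether the last assumption can be dropped [11, Remark 6], and they gave three sufficient conditions for u.s.c. Related results for linear complementarity problems are due to Jansen and Tijs [6] and Oettli and Yen [8]. Lipschitz-type stability under perturbation of all data is treated, for instance, in [2] and [5].

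These stability notions concern the worst perturbation. The necessary conditions of [11] are proved by constructing a single line of bad parameters, which says nothing about the chance of meeting a bad parameter. We determine how far one can go in this direction. Assume that $S(p)$ is bounded and that $S$ is not u.s.c. at $p$. Then some neighborhood of $S(p)$ loses KKT points to its complement for at least the following fraction of the perturbations of size at most $\varepsilon$, for all small $\varepsilon$.

| Problem (1.1) | Lower bound |
|---|---|
| has a solution | $\gamma$ |
| is feasible | $\gamma\,\varepsilon$ |
| is arbitrary | $\gamma\,\varepsilon^{\max\{1,\ n/2,\ n-\operatorname{rank}F\}}$ |

No convexity, constraint qualification or nondegeneracy is assumed. Thus, for solvable problems with bounded $S(p)$, stability in probability is equivalent to u.s.c. For feasible problems the equivalence fails, but the loss is at most one power of $\varepsilon$, whatever the dimension. For infeasible problems, the sharp exponent is attained on the boundary of the second sufficient condition of [11].

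Smoothed analysis of condition numbers [1] bounds the probability of bad behavior from above. We know of no earlier lower bounds of the present kind. The scaling $x_0+\bar x/\varepsilon$ in Sec. 2 and the normalization of multipliers in Sec. 4 come from [10, 11]. The cells of Sec. 2 are, up to signs, those of Robinson's normal manifold [9], and passing from one to another is a form of principal pivoting [3].

Sections 2 and 3 treat the two sources of instability. Section 4 contains the main theorem and the examples.

We close this section with some notation. Faces of polyhedra are nonempty, and $\operatorname{ri}$ and $\operatorname{rec}$ denote the relative interior and the recession cone. For a face $\Phi$ of a polyhedron $Y$, let $L_\Phi$ be the subspace parallel to $\operatorname{aff}\Phi$. Let $N_\Phi$ be the cone of all $\nu$ such that every point of $\Phi$ minimizes $\nu^Tx$ on $Y$. Two facts will be used.

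**(P1)** The cone $N_\Phi$ is polyhedral and spans $L_\Phi^\perp$. Its relative interior consists of the $\nu$ whose set of minimizers is exactly $\Phi$. Its facets are the cones $N_{\Phi'}$ such that $\Phi$ is a facet of $\Phi'$.

**(P2)** For each face $\Gamma$ of $\operatorname{rec}Y$ there is a face $\Phi$ of $Y$ with $\operatorname{rec}\Phi=\Gamma$ and $L_\Phi=L_\Gamma$.

The first is standard. For the second, take $\bar x\in\operatorname{ri}\Gamma$ and a minimal face $\Phi$ with $\bar x\in\operatorname{rec}\Phi$. By minimality, $\bar x$ is interior to $\operatorname{rec}\Phi$ in $L_\Phi$, which gives both equalities.

The $i$th row of $A$ is $A_i$, and $A_J$ consists of the rows indexed by $J$. The symbol $\gamma$ denotes positive constants independent of $\varepsilon$. The symbol $\asymp$ means equality up to factors bounded above and below by positive constants. All estimates are for sufficiently small $\varepsilon>0$.

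## 2. Instability Caused by the Homogeneous Problem

**Definition 2.1.** *Let $\xi=(E,B,e,h)$, with $E$ symmetric, be uniformly distributed in the ball*
$$\|\xi\|:=\max\{\|E\|,\|B\|,\|e\|,\|h\|\}\le1,$$
*where Euclidean and operator norms are used. Put $p'=(D',A',c',b')=p+\varepsilon\xi$. For an open set $\Omega\subset\mathbb R^n$, let*
$$\pi_\Omega(\varepsilon)=\operatorname{Prob}\{S(p')\not\subset\Omega\}.$$

The event is a projection of a closed set, so it is measurable. The map $S$ is *u.s.c. at $p$* if, for each open $\Omega\supset S(p)$, this event is empty for small $\varepsilon$. We call $S$ *stable in probability at $p$* if $\pi_\Omega(\varepsilon)\to0$ for each such $\Omega$.

**Theorem 2.1.** *Suppose that $S_0\ne\{0\}$. Then $S(p')$ contains a point of norm at least $1/\varepsilon$ with probability at least $\gamma\varepsilon$. If, in addition, (1.1) has a solution and $S(p)$ is bounded, this probability is at least $\gamma$.*

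*Remark 1.* In particular, boundedness of $S(p)$ and u.s.c. at $p$ imply $S_0=\{0\}$ for every nonempty $P$. So the question in [11, Remark 6] has an affirmative answer, even if u.s.c. is weakened to $\pi_\Omega(\varepsilon)=o(\varepsilon)$ for one bounded $\Omega$.

To prepare the proof, put
$$M=\begin{pmatrix}D&-A^T\\-A&0\end{pmatrix},\quad \Xi=\begin{pmatrix}E&-B^T\\-B&0\end{pmatrix},\quad q=\binom cb,\quad \psi=\binom eh .$$
A face $\Phi$ of $P$ and a set $I\subset\{1,\dots,m\}$ define a *cell* $(\Psi,N)$, where
$$\Psi=\Phi\times\{u\ge0:u_i=0\ \forall i\notin I\},\qquad N=N_\Phi\times\{y\le0:y_i=0\ \forall i\in I\}.$$
Then $x\in S(p')$ if and only if some $z=(x,u)$ and some cell satisfy
$$z\in\Psi,\qquad (M+\varepsilon\Xi)z+q+\varepsilon\psi\in N.\tag{2.1}$$
Let $L$ be the subspace parallel to $\Psi$, so that $N$ spans $L^\perp$. The *kernel* of the cell is $W=\{w\in L:Mw\perp L\}$.

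**Lemma 2.1.** *Let $z\in\operatorname{rec}\Psi$ and $Mz+\omega\in N$ for some vector $\omega$. Then either $z+w$ has these two properties for all small $w\in W$, or $z$ has them for another cell whose kernel is a proper subspace of $W$.*

*Proof.* Suppose the first alternative fails. There are two possibilities.

In the first, $\Psi$ has a facet $\Psi'$ such that $z\in\operatorname{rec}\Psi'$ and some $w_0\in W$ lies outside the subspace $L'$ parallel to $\Psi'$. The corresponding cell has $N'\supset N$, and $L=L'\oplus\mathbb Rw_0$. If $w$ is in its kernel $W'$, then $Mw\perp L'$ and $w_0^TMw=(Mw_0)^Tw=0$. Hence $W'\subset W$, while $w_0\notin W'$.

In the second, $N$ has a facet $N'$ such that $Mz+\omega\in N'$ and $Mw_0\notin\operatorname{span}N'$ for some $w_0\in W$. By (P1), $N'$ belongs to a cell with $\Psi'\supset\Psi$, and $L$ is a hyperplane in $L'$. Thus $L=L'\cap(Mw_0)^\perp$. For $w\in W'$ we have $(Mw_0)^Tw=w_0^TMw=0$, so $w\in L$ and hence $w\in W$. Again $w_0\notin W'$. ∎

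*Proof of Theorem 2.1.* **Step 1: choice of a cell.** Take $\bar x\in S_0\setminus\{0\}$. Then $\bar x\in C$, $\bar x^TD\bar x=0$, and $D\bar x$ is a nonnegative combination of the rows of $A$ and $F$. Choose $\tilde b$ such that $\{x\in P:Ax\ge\tilde b\}\neq\emptyset$, with $\tilde b=b$ if $X\ne\emptyset$. Linear programming duality gives
$$\min_{x\in P,\ Ax\ge\tilde b}(D\bar x)^Tx=\max_{u\ge0}\Big[\tilde b^Tu+\inf_{x\in P}(D\bar x-A^Tu)^Tx\Big].\tag{2.2}$$
The maximizers form a nonempty polyhedron in $\mathbb R^m_+$. Let $\bar u$ be one of its vertices, and put $\nu=D\bar x-A^T\bar u$. Consider the cell given by $\Phi=\operatorname{argmin}_P\nu^Tx$ and $I=\operatorname{supp}\bar u$. Both terms in $0=\nu^T\bar x+\bar u^TA\bar x$ are nonnegative, so both vanish. Therefore $\bar w=(\bar x,\bar u)$ satisfies $\bar w\in\operatorname{rec}\Psi$ and $M\bar w\in N$.

Suppose $(0,u')\in W$. Since $\nu\in\operatorname{ri}N_\Phi$, for small $|\delta|$ we have $\bar u+\delta u'\ge0$ and $\nu-\delta A^Tu'\in N_\Phi$. The bracket in (2.2) is affine along this segment, hence constant by maximality. As $\bar u$ is a vertex, $u'=0$.

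So the projection $(x,u)\mapsto x$ is injective on $W$. This property passes to subspaces. Applying Lemma 2.1 repeatedly with $\omega=0$, we may therefore also assume that
$$\bar w+w\in\operatorname{rec}\Psi,\quad M(\bar w+w)\in N\quad\text{for all small }w\in W.\tag{2.3}$$
In particular, $\bar w\in W$.

**Step 2: a base perturbation.** Fix $z_0\in\operatorname{ri}\Psi$ and $\nu_0\in\operatorname{ri}N$, and put $q_0=Mz_0+q$. Since $\bar x\ne0$, we can choose first $B_0$ and then a symmetric $E_0$ so that the matrix $\Xi_0$ of $\xi_0=(E_0,B_0,0,0)$ satisfies
$$\Xi_0\bar w=\nu_0-q_0.\tag{2.4}$$
Multiplying $\bar w$ by a large number and dividing $\xi_0$ by it, we arrange that $\|\xi_0\|<1$ and $\|\bar x\|\ge2$.

Put $a=(\bar x/\|\bar x\|^2,0)$ and $W_1=W\cap a^\perp$, and write $L\cap a^\perp=W_1\oplus Z$. Then $L=W\oplus Z$, so the form $M$ is nondegenerate on $Z$.

Add to $E_0$ the matrix $\lambda\Pi$, where $\Pi$ is the orthogonal projector onto $\bar x^\perp$. This preserves (2.4). By Step 1, the form $x^T\Pi x$ is positive definite on $W_1$. Hence, for all but finitely many $\lambda$, the form $\Xi_0$ becomes nondegenerate on $W_1$. Fix such a $\lambda$, small enough that $\|\xi_0\|<1$ still holds.

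**Step 3: reduction to one equation.** We seek a solution of (2.1) in the form
$$z=z_0+y+\varepsilon^{-1}(\tau\bar w+w),\qquad w\in W_1,\quad y\in Z.$$
The vector required to lie in $N$ equals $\varepsilon^{-1}M(\tau\bar w+w)+G$, where
$$G=\Xi(\tau\bar w+w)+My+q_0+\varepsilon\big(\Xi(z_0+y)+\psi\big).$$
At $(\varepsilon,\xi,\tau,w,y)=(0,\xi_0,1,0,0)$ we have $G=\nu_0$. Near this point, with $\varepsilon>0$, the condition $G\perp L$ therefore implies (2.1), by (2.3). Moreover, the $x$-part of $z$ then has norm at least $1/\varepsilon$.

The condition $G\perp W_1\oplus Z$ is a square linear system in $(w,y)$. At $(\varepsilon,\xi)=(0,\xi_0)$ its matrix is block triangular, with the nonsingular diagonal blocks $\Xi_0|_{W_1}$ and $M|_Z$. So for $(\varepsilon,\xi)$ nearby it has a unique solution, which is continuous in $(\varepsilon,\xi,\tau)$, affine in $\tau$, and zero at $(0,\xi_0,1)$. After substituting it, only the equation $\bar w^TG=0$ remains.

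Use linear coordinates $(\sigma_1,\sigma_2,\xi')$ for $\xi-\xi_0$, in which $\sigma_1$ adds $\sigma_1aa^T$ to $\Xi$ and $\sigma_2$ adds $\sigma_2a$ to $\psi$. These two changes add $(\sigma_1\tau'+\varepsilon\sigma_2)a$ to $G$, where $\tau'=\tau+\varepsilon a^Tz_0$. They do not affect $(w,y)$. The remaining equation is thus
$$(\chi_1+\sigma_1)\tau'+\chi_0+\varepsilon\sigma_2=0,$$
where $\chi_0,\chi_1$ are continuous functions of $(\varepsilon,\xi')$ whose sum vanishes at $(0,0)$.

Fix a small $\delta>0$, and let $\|\xi'\|\le\delta$, $|\sigma_2|\le\delta$. As $\tau'$ runs through $[1,1+\delta]$, the solution $\sigma_1$ stays near zero and covers an interval of length $|\chi_0+\varepsilon\sigma_2|\,\delta/(1+\delta)$. The probability in the theorem is therefore at least
$$\gamma\int_{\|\xi'\|\le\delta}\int_{-\delta}^{\delta}|\chi_0(\varepsilon,\xi')+\varepsilon\sigma_2|\,d\sigma_2\,d\xi'.\tag{2.5}$$
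The inner integral is at least $\varepsilon\delta^2$. This proves the first assertion.

**Step 4: solvable problems.** By (2.5), it suffices to arrange that $\chi_0(0,0)\ne0$. Let $q_1$ be the orthogonal projection of $q_0$ onto $W_1$. For $\varepsilon=\tau=0$ and $\xi=\xi_0$, the linear system gives $w=-(\Xi_0|_{W_1})^{-1}q_1$. By (2.4),
$$\chi_0(0,0)=\bar w^Tq_0+q_1^T(\Xi_0|_{W_1})^{-1}q_1.$$
This is a rational function of $\lambda$ that tends to $\bar w^Tq_0$ as $\lambda\to\infty$. If $\bar w^Tq_0\ne0$, we need only avoid finitely many more values of $\lambda$ in Step 2.

From $M\bar w\in N$, $z_0\in\Psi$ and (2.2) we get
$$\bar w^Tq_0=\min_{x\in P}\nu^Tx+b^T\bar u+c^T\bar x=\min_{x\in X}\nabla f(x)^T\bar x,$$
where $\nu=D\bar x-A^T\bar u$. Suppose this minimum is zero, and let $X'$ be the face of $X$ on which it is attained. Since $f$ is bounded below, the Frank–Wolfe theorem [4] gives a minimizer $x^*$ of $f$ on $X'$. Then $x^*$ minimizes $\nabla f(x^*)^Tx$ on
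$$X'=\{x\in X:(D\bar x)^T(x-x^*)\le0\}.$$
Let $t_0$ be a multiplier of the last constraint. For every $t\ge t_0$, the point $x^*$ minimizes $(\nabla f(x^*)+tD\bar x)^Tx$ on $X$. The vector in parentheses is $\nabla f(x^*+t\bar x)$ and is orthogonal to $\bar x$. Hence $x^*+t\bar x$ minimizes the same linear function, that is, $x^*+t\bar x\in S(p)$. This contradicts the boundedness of $S(p)$. ∎

## 3. Instability Caused by Dependent Constraints

For $u\ge0$ define
$$\varphi(u)=\inf_{x\in P}u^T(b-Ax).$$
This function is positively homogeneous and superadditive, and $\varphi\le0$ if $X\neq\emptyset$. To treat finite points and directions together, for $\theta\in\{0,1\}$ put
$$P_\theta=\{x:Fx\ge\theta d\},\qquad X_\theta=\{x\in P_\theta:Ax\ge\theta b\},$$
$$U_\theta=\{u\ge0:\ u^T(Ax-\theta b)\le0\ \ \forall x\in P_\theta\}.$$
Thus $X_0=C$ and $X_1=X$. The cones $U_0=\{\varphi>-\infty\}$ and $U_1=\{\varphi\ge0\}$ are pointed and polyhedral. A nonzero vector on an extreme ray will be called *extreme*.

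Throughout this section, $X_\theta\ne\emptyset$ and $u$ is an extreme vector of $U_\theta$. After renumbering and scaling, $u_m=1$. Further, $\Gamma$ is a face of $X_\theta$ of dimension $k\ge1$, and
$$V=L_\Gamma,\qquad W_\Gamma=\{x\in V:Dx\perp V\},\qquad r=\dim W_\Gamma.$$

**Theorem 3.1.** (a) *Let $\theta=1$, let $f$ be nonconstant on $\Gamma$, and let $k=1$ or $r=0$. Then $\pi_\Omega(\varepsilon)\ge\gamma$ for some open $\Omega\supset S(p)$.*

*If $\theta=0$, the following hold for every bounded open $\Omega$.*

(b) *If $r=0$ and $\varphi(u)\,x^TDx>0$ for some $x\in\Gamma$, then $\pi_\Omega(\varepsilon)\ge\gamma$.*

(c) *If $r=0$ and $\varphi(u)=0$, then $\pi_\Omega(\varepsilon)\ge\gamma\varepsilon^k$.*

(d) *If $\varphi(u)\ge0$ and $W_\Gamma$ contains a nonzero point of $\operatorname{ri}\Gamma$, then $\pi_\Omega(\varepsilon)\ge\gamma\varepsilon^{(k+r)/2}$.*

The idea is that the combination of the perturbed constraints with weights $u$ acts as one random half-space. The next lemma takes care of the other constraints.

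Fix $\bar x\in\operatorname{ri}\Gamma$, with $\|\bar x\|=1$ if $\theta=0$. For $\theta=1$, call $x$ *$\delta$-close* if $\|x-\bar x\|<\delta$. For $\theta=0$, call $x$ *$\delta$-close* if $\|x\|>1/(\delta\varepsilon)$ and $\big\|x/\|x\|-\bar x\big\|<\delta$.

**Lemma 3.1.** *There are a face $\Phi$ of $P$ and a set $J$, with $\operatorname{supp}u\setminus\{m\}\subset J\subset\{1,\dots,m-1\}$, having the following properties.*

(i) *$u^T(b-Ax)=\varphi(u)$ on $\Phi$, and $A_J$ maps $L_\Phi$ onto $\mathbb R^J$ with kernel $V$.*

(ii) *Every neighborhood of zero in the space of arrays $(B_i,h_i)_{i<m}$ contains a nonempty open set $O$ such that, for some $\delta>0$, all small $\varepsilon$ and all arrays in $O$, each $\delta$-close point of*
$$Y=\{x\in\operatorname{aff}\Phi:A'_Jx=b'_J\}$$
*lies in $\Phi$ and satisfies $A'_ix\ge b'_i$ for $i<m$.*

*Proof.* The face $\Theta_u=\{x\in P_\theta:u^T(Ax-\theta b)=0\}$ contains $X_\theta$, and the constraints indexed by $\operatorname{supp}u$ are tight on $X_\theta$. By (P1), $-A^Tu\in\operatorname{ri}N_{\Theta_u}$.

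Let $u'$ be supported in $\operatorname{supp}u$, with $A^Tu'\perp L_{\Theta_u}$. For small $|t|$, the function $(u+tu')^T(Ax-\theta b)$ attains its maximum over $P_\theta$ at $\bar x$, where it is zero. So $u+tu'\in U_\theta$, and extremality gives $u'\in\mathbb Ru$. Hence the rows indexed by $J_0=\operatorname{supp}u\setminus\{m\}$ are linearly independent on $L_{\Theta_u}$.

Consider the pairs $(\Theta,J)$ in which $\Theta$ is a face of $\Theta_u$ containing $\bar x$, $J_0\subset J\subset\{1,\dots,m-1\}$, and the rows in $J$ are tight at $\bar x$ and independent on $L_\Theta$. Choose one for which $V'=L_\Theta\cap\ker A_J$ has the least dimension. Since $\bar x\in\operatorname{ri}\Gamma$, we have $V\subset V'$.

Every facet inequality of $\Theta$, and every inequality $A_ix\ge\theta b_i$, that is tight at $\bar x$ is constant along $V'$. For $i=m$ this follows from $A^Tu\perp L_\Theta$. In the other cases, we could otherwise pass to the facet or enlarge $J$, contradicting minimality. Hence $\bar x+v\in X_\theta$ for all small $v\in V'$, and so $V'=V$.

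If $\theta=1$, take $\Phi=\Theta$. If $\theta=0$, then $\Theta_u$ is the recession cone of $\operatorname{argmin}_Pu^T(b-Ax)$. By (P2), this polyhedron has a face $\Phi$ with $\operatorname{rec}\Phi=\Theta$ and $L_\Phi=L_\Theta$. This proves (i).

For (ii), take $w\in\operatorname{ri}\Theta-\bar x$. As $(\bar x,\theta)\ne0$, there is an array $(B^0_i,h^0_i)_{i<m}$ such that
$$A_iw+B_i^0\bar x-\theta h_i^0\quad\text{is zero for }i\in J\text{ and positive for the other }i<m.\tag{3.1}$$
Multiply $w$ and the array by a small positive number, so that the array lies in the given neighborhood. Let $O$ be a small ball about it. Below, $o(1)$ denotes terms that tend to zero uniformly as $\delta$, $\varepsilon$ and the radius of $O$ do.

Fix $x^1\in\Phi$. For a $\delta$-close $x\in Y$, put $\hat x=x$ if $\theta=1$, and $\hat x=(x-x^1)/\|x\|$ if $\theta=0$. Then $\hat x\in\operatorname{aff}\Theta$ and $\hat x=\bar x+o(1)$. Also, $A'_ix-b'_i$ is a positive multiple of
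$$A_i\hat x-\theta b_i+\varepsilon\big(B_i^0\bar x-\theta h_i^0+o(1)\big).\tag{3.2}$$
These expressions vanish for $i\in J$. By (i) and (3.1), it follows that
$$\hat x=\bar x+v+\varepsilon(w+o(1)),\qquad v\in V,\quad v=o(1).$$
Inequalities that are strict at $\bar x$ remain strict. Those that are tight at $\bar x$ are constant along $V$. For them, the choice of $w$ and (3.1) show that $\hat x\in\Theta$ and that (3.2) is positive for $i<m$, $i\notin J$. Finally, $\hat x\in\Theta$ implies $x\in\Phi$. ∎

*Proof of Theorem 3.1.* The point $\bar x$ will be specified in each case. Take $\Phi,J,O,\delta$ from Lemma 3.1.

**Step 1: construction of KKT points.** Put $g=B^Tu$, $h_0=u^Th$ and $\zeta=(E,e,(B_i,h_i)_{i<m})$. Since $u_m=1$, the change of variables $\xi\mapsto(\zeta,g,h_0)$ preserves volume. Fix $\eta\in(0,1)$ such that $\|\xi\|\le1$ whenever all entries of $(\zeta,g,h_0)$ have modulus at most $2\eta$. We restrict $\zeta$ accordingly, with its array in $O$.

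Write $Y=x^0+V_\varepsilon$, where $V_\varepsilon=L_\Phi\cap\ker A_J'$ and $x^0\perp V_\varepsilon$. By Lemma 3.1(i), $x^0$ is uniformly bounded, and there is an isometry $R:V\to V_\varepsilon$ that differs from the identity by $O(\varepsilon\|B_J\|)$. For $y\in V$ put $x(y)=x^0+Ry$. The perturbed objective $f'$ takes the form
$$f'(x(y))=\text{const}+a^Ty+\tfrac12y^THy,$$
with $a$ and $H$ bounded. Define
$$Q(y)=y^T(Hy+a),\qquad Q^*(y)=(Hy+a)^T\operatorname{adj}(H)\,(Hy+a).$$

The map $(\nu,\mu)\mapsto\nu+(A'_J)^T\mu$ is an isomorphism of $L_\Phi^\perp\times\mathbb R^J$ onto $V_\varepsilon^\perp$, and it and its inverse are uniformly bounded. Hence the cone
$$\mathcal N=N_\Phi+\{(A'_J)^T\mu:\mu\ge0\}$$
contains a ball of $V_\varepsilon^\perp$ of radius $2\rho$, where $\rho\in(0,\eta)$ is independent of $\varepsilon$ and $\zeta$. By scaling, we may assume that all points $\nu$ of this ball satisfy $\|\nu\|\le\eta$ and $|\nu^Tx^0|\le\eta$.

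Let $g_\perp$ be the component of $g$ in $V_\varepsilon^\perp$, and let $-g_\perp$ range over the concentric ball of radius $\rho$. In place of $h_0$ use the variable $\tau=h_0-g_\perp^Tx^0$, with $|\tau|\le\eta$. Put
$$\beta=\varphi(u)/\varepsilon+\tau.$$
Call $y$ *admissible* if $x=x(y)$ is $\delta$-close and
$$\beta Q(y)>0,\qquad Q^*(y)\ne0,\qquad|\beta|\,\|\nabla f'(x)\|\le\rho\,|Q(y)|.$$
For such $y$, set
$$\lambda=Q(y)/\beta>0,\qquad g=g_\perp+\lambda^{-1}R(Hy+a).$$
The resulting $\xi$ lies in the unit ball. We claim that $x\in S(p')$.

Since $g^Tx=g_\perp^Tx^0+\beta$, we have
$$u^T(A'x-b')=-\varphi(u)+\varepsilon(g^Tx-h_0)=0.$$
So the $m$th constraint is tight, and $x$ is feasible by Lemma 3.1. The vector $R(Hy+a)$ is the projection of $\nabla f'(x)$ onto $V_\varepsilon$. Hence $\lambda^{-1}\nabla f'(x)-g$ lies in the ball of radius $2\rho$, and
$$\nabla f'(x)-\lambda g=\nu+(A')^T\mu$$
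with $\nu\in N_\Phi$ and $\mu\ge0$ supported in $J$. The multiplier $u'=(\lambda/\varepsilon)u+\mu$ is supported on tight constraints, and
$$\nabla f'(x)-(A')^Tu'=\nu-(\lambda/\varepsilon)A^Tu\in N_\Phi.$$
This proves the claim.

**Step 2: a volume formula.** Fix $\zeta,g_\perp,\tau$. The map $y\mapsto\beta(Hy+a)/Q(y)$ is injective on admissible points. Indeed, if its value is $\beta z$, then $(y,t)=(y,Q(y))$ solves the linear system
$$Hy-tz=-a,\qquad z^Ty=1,$$
whose determinant is $z^T\operatorname{adj}(H)z=Q^*(y)/Q(y)^2\ne0$.

The derivative of this map is $\beta\big(H/Q-(Hy+a)(2Hy+a)^T/Q^2\big)$. By the formula for a rank-one update, its determinant is $-\beta^kQ^*/Q^{k+1}$. So a compact set $\mathcal Y$ of admissible points produces a set of $V_\varepsilon$-components of $g$ of volume
$$\mathcal I=\int_{\mathcal Y}\frac{|\beta|^k\,|Q^*(y)|}{|Q(y)|^{k+1}}\,dy.\tag{3.3}$$
By Fubini's theorem, it suffices to find such a $\mathcal Y$ with $x(\mathcal Y)\cap\Omega=\emptyset$ and to bound $\mathcal I$ from below, uniformly for $(\zeta,\tau)$ in a fixed set of positive volume. When $H$ is nonsingular we shall use
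$$Q^*(y)=\det H\,\big(y^THy+2a^Ty+a^TH^{-1}a\big).\tag{3.4}$$

**Step 3: the four cases.** (a) As $\varepsilon\to0$, the quantities $x^0,a,H$ converge uniformly to those describing $f$ on $\operatorname{aff}\Gamma$. By the hypotheses, neither limit polynomial $Q$ nor $Q^*$ is identically zero. Choose $\bar x\in\operatorname{ri}\Gamma$, with coordinate $\bar y$, at which both are nonzero.

The gradient of $f$ along $\Gamma$ does not vanish at $\bar x$, so $\bar x\notin S(p)$. Let $\Omega$ be the complement of a closed ball about $\bar x$ that misses $S(p)$. Here $\beta=\tau$. Let $\tau$ range over a fixed compact interval of sufficiently small nonzero numbers with the sign of $Q(\bar y)$. A small fixed ball $\mathcal Y$ about $\bar y$ is then admissible, $x(\mathcal Y)$ misses $\Omega$, and $\mathcal I\asymp1$.

(b), (c) Choose a unit vector $\bar x\in\operatorname{ri}\Gamma$ with $\bar x^TD\bar x\ne0$. In case (b), choose it so that this number has the sign of $\varphi(u)$. Let $\tau$ have the sign of $\bar x^TD\bar x$, with $\eta/2\le|\tau|\le\eta$. Put
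$$t=T/\varepsilon,\qquad\mathcal Y=\{y\in V:\|y-t\bar x\|\le\delta_1t\},$$
where $\delta_1>0$ is small. On $\mathcal Y$ we have $\beta Q>0$, $|Q|\asymp|Q^*|\asymp t^2$ and $\|\nabla f'\|=O(t)$, with constants independent of $T\ge1$. Since $\beta=O(1/\varepsilon)$, a large fixed $T$ makes $\mathcal Y$ admissible. Then $\mathcal I\asymp(|\beta|/t)^k$. This is of order $1$ in case (b) and of order $\varepsilon^k$ in case (c).

(d) Choose a unit vector $\bar x\in W_\Gamma\cap\operatorname{ri}\Gamma$, and let $\eta/2\le\tau\le\eta$. As forms on $V$,
$$H=D|_V+\varepsilon H_1,\qquad H_1=E|_V+O(\|B_J\|).$$
Take $E$ near $\eta$ times the unit matrix and $O$ near zero, so that the eigenvalues of $H_1$ lie in $[\eta/2,2\eta]$. The Schur complement of the block of $H$ on $V\cap W_\Gamma^\perp$ is $\varepsilon H_1|_{W_\Gamma}+O(\varepsilon^2)$. Hence
$$|\det H|\asymp\varepsilon^r,\qquad\|H^{-1}\|=O(1/\varepsilon).$$
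Put $t=T\beta/\varepsilon$, and let $\mathcal Y$ consist of the points $y=w+v$ with
$$w\in W_\Gamma,\quad\|w-t\bar x\|\le\delta_1t,\qquad v\in V\cap W_\Gamma^\perp,\quad\|v\|\le\delta_1\sqrt\varepsilon\,t.$$
For small $\delta_1$ we have $y^THy=v^TDv+\varepsilon y^TH_1y\asymp\varepsilon t^2$, with constants independent of $T$. The terms $a^Ty$ and $a^TH^{-1}a$ are smaller by a factor $O(1/T)$. So, for a large fixed $T$, (3.4) gives
$$Q\asymp\varepsilon t^2,\qquad |Q^*|\asymp\varepsilon^{r+1}t^2.$$
Also $\beta\|\nabla f'\|/Q=O(1/T)$, so $\mathcal Y$ is admissible. Its volume is of order $t^k\varepsilon^{(k-r)/2}$. Therefore
$$\mathcal I\asymp\beta^k\,\varepsilon^r\,(\varepsilon t^2)^{-k}\,t^k\,\varepsilon^{(k-r)/2}\asymp\varepsilon^{(k+r)/2}.$$

In (b)–(d), admissible points give $\|x(y)\|>1/(\delta\varepsilon)$, so $x(y)\notin\Omega$. ∎

## 4. The Lower Bounds and Their Sharpness

**Theorem 4.1.** *Assume that $S(p)$ is bounded and that $S$ is not u.s.c. at $p$. Then there are an open set $\Omega\supset S(p)$ and $\gamma>0$ such that $\pi_\Omega(\varepsilon)\ge\gamma\varepsilon^\kappa$ for all small $\varepsilon$, where one can take*

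(i) *$\kappa=0$ if (1.1) has a solution, or if it is feasible and $S_0=\{0\}$;*

(ii) *$\kappa=1$ if (1.1) is feasible;*

(iii) *$\kappa=\max\{1,\ n/2,\ n-\operatorname{rank}F\}$ in every case.*

One more lemma is needed.

**Lemma 4.1.** *If $S_0=\{0\}$ and $\bar x\in C$, then some face $\Gamma$ of $C$ with $W_\Gamma=\{0\}$ contains a point $z$ with $z^TDz=\bar x^TD\bar x$.*

*Proof.* Put $\omega=-D\bar x$. Call a pair $(\Gamma,z)$ *good* if $\Gamma$ is a face of $C$ and
$$z\in\Gamma,\qquad Dz+\omega\in N_\Gamma,\qquad\omega^Tz=\omega^T\bar x.$$
The pair $(C,\bar x)$ is good. Every good pair has $z^T(Dz+\omega)=0$, that is, $z^TDz=\bar x^TD\bar x$.

Choose a good pair with $\dim W_\Gamma$ least. For $w\in W_\Gamma$ we have $\omega^Tw=(Dz+\omega)^Tw-z^TDw=0$. The set of $w\in W_\Gamma$ for which $(\Gamma,z+w)$ is good is closed. It is also open, by minimality and Lemma 2.1 applied with $P=C$ and no further constraints. So it is all of $W_\Gamma$. Passing to recession directions, we get $w\in\Gamma$ and $Dw\in N_\Gamma$ for all $w\in W_\Gamma$. Hence $W_\Gamma\subset S_0=\{0\}$. ∎

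*Proof of Theorem 4.1.* By Theorem 2.1 we may assume that $S_0=\{0\}$. As minimizers of $x^TDx$ on $C$ belong to $S_0$,
$$\text{either }x^TDx>0\text{ on }C\setminus\{0\},\ \text{ or }\ x^TDx<0\text{ for some }x\in C.\tag{4.1}$$

There are an open $\Omega_0\supset S(p)$, parameters $p^j\to p$ and points $x^j\in S(p^j)\setminus\Omega_0$, with multipliers $u^j$. We pass to subsequences freely. For one face $\Phi$ of $P$ we have $x^j\in\Phi$ and $D^jx^j+c^j-(A^j)^Tu^j\in N_\Phi$. Fixing $x^*\in\Phi$, we obtain
$$(D^jx^j+c^j)^T(x^j-x^*)=(u^j)^T(b^j-A^jx^*).\tag{4.2}$$

If $\|u^j\|/(1+\|x^j\|)$ were bounded, then either $x^j$ would tend to a point of $S(p)\setminus\Omega_0$, or $x^j/\|x^j\|$ would tend to a nonzero point of $S_0$. Both are impossible. So the ratio tends to infinity, and $u^j/\|u^j\|\to u$ with $-A^Tu\in N_\Phi$. Thus $u\in U_0\setminus\{0\}$ and $\varphi(u)=u^T(b-Ax^*)$.

If $x^j$ converges, its limit lies in $X\setminus S(p)$, and (4.2) gives $\varphi(u)=0$. If $\|x^j\|\to\infty$ and $x^j/\|x^j\|\to\bar x$, then (4.2) prevents $\varphi(u)$ and $\bar x^TD\bar x$ from having opposite signs. Hence one of the following holds:
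$$X\ne S(p),\qquad\varphi(u)=0;\tag{4.3}$$
$$\bar x\in C\setminus\{0\},\qquad\varphi(u)\,\bar x^TD\bar x\ge0.\tag{4.4}$$

**Feasible problems.** Suppose first that (4.3) holds. Then $U_1$ has an extreme vector, and $f$ is nonconstant on $X$.

If $X$ is bounded, $f$ is nonconstant on some edge. Otherwise it would have one value on all edges, and then on all faces by induction, because a nonzero polynomial of degree at most two cannot vanish on three distinct hyperplanes. If $X$ is unbounded, then (4.1), Lemma 4.1 and (P2) give a face of $X$ with $k\ge1$ and $r=0$. In both cases Theorem 3.1(a) gives $\kappa=0$.

Suppose now that (4.4) holds. Then $X$ is unbounded, so $X\ne S(p)$. By the preceding case we may assume $\varphi(u)<0$. By superadditivity, $\varphi$ is negative at some extreme vector of $U_0$. By (4.4) and (4.1), $x^TDx<0$ somewhere on $C$. Lemma 4.1 and Theorem 3.1(b) give $\kappa=0$. This proves (i) and (ii).

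**Infeasible problems.** Here $S(p)=X=\emptyset$, so (4.4) holds. We take $\Omega=\emptyset$ and consider four cases.

*Case 1: $\varphi$ vanishes at an extreme vector of $U_0$.* Let $\Gamma$ be the lineality space of $C$ if this is nonzero, and an extreme ray of $C$ otherwise. Then $k\le\max\{1,n-\operatorname{rank}F\}$. Theorem 3.1(c) applies if $r=0$, and Theorem 3.1(d) applies if $r>0$. Both exponents are at most $k$.

*Case 2: $x^TDx>0$ on $C\setminus\{0\}$.* By compactness, the same holds for the perturbed form on the perturbed cone when $\varepsilon$ is small. So the perturbed problem has a solution whenever it is feasible. It is feasible whenever $B\bar x>0$, and this event has a fixed positive probability.

*Case 3: $\varphi(u')\,x^TDx>0$ for some extreme $u'\in U_0$ and some $x\in C$.* Lemma 4.1 and Theorem 3.1(b) give the exponent $0$.

*Case 4: none of the above.* By (4.1), the form takes a negative value on $C$. Hence $\varphi>0$ at all extreme vectors of $U_0$, and so on all of $U_0\setminus\{0\}$. It follows that $x^TDx\le0$ on $C$, and (4.4) shows that equality holds at a nonzero point.

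Let $\Gamma$ be a minimal face of $C$ containing a point $z\ne0$ with $z^TDz=0$. Then $z\in\operatorname{ri}\Gamma$, and $z\in W_\Gamma$ because $z$ maximizes the form on $\Gamma$. Let $w\in W_\Gamma$ not be a multiple of $z$. The form vanishes on the line $z+\mathbb Rw$, which avoids the origin. By minimality this line misses the relative boundary of $\Gamma$, so $w\in\Gamma$. Thus $W_\Gamma\subset\Gamma\cup(-\Gamma)$.

Since $S_0=\{0\}$, the matrix $D$ is therefore injective on $W_\Gamma$. It maps $W_\Gamma$ into $L_\Gamma^\perp$, so $r\le n-k$. Theorem 3.1(d) gives the exponent $(k+r)/2\le n/2$. ∎

**Corollary 4.1.** *Let $S(p)$ be bounded. If (1.1) has a solution, then $S$ is u.s.c. at $p$ if and only if it is stable in probability at $p$. If (1.1) is feasible, then $S$ is u.s.c. at $p$ if and only if $\pi_\Omega(\varepsilon)=o(\varepsilon)$ for every open $\Omega\supset S(p)$.*

*Remark 2.* The lower bounds hold for every distribution of $\xi$ whose density is bounded away from zero on the unit ball. This includes Gaussian perturbations.

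We turn to the examples.

*Example 1.* Let $n\ge3$. Consider the canonical problem with the constraint $\sum_ix_i\ge-1$ and
$$f(x)=x_1x_3+2x_2x_3-\tfrac12x_2^2-x_2+\tfrac12x_3^2-x_3+\tfrac12\sum_{i\ge4}x_i^2.$$
For $\varepsilon<1$ the perturbed constraint is never active. The first three partial derivatives of $f$ are
$$x_3,\qquad2x_3-x_2-1,\qquad x_1+2x_2+x_3-1.$$
So $S(p)$ consists of $(0,0,1,0,\dots,0)$ and $(0,\frac15,\frac35,0,\dots,0)$. The first unit vector lies in $S_0$, and hence $S$ is not u.s.c. at $p$.

Let $\Omega\supset S(p)$ be open, $x\in S(p')$ and $t=\|x\|$. Complementarity gives $x_i\le\varepsilon(1+t)$ for $i\ge4$. If $x_3>0$, then $x_1+2x_2+x_3\le1+\varepsilon(1+t)$. Such points are uniformly bounded and accumulate only in $S(p)$ as $\varepsilon\to0$, so they lie in $\Omega$ for small $\varepsilon$.

If $x_3=0$, nonnegativity of the second perturbed derivative gives $1+x_2\le\varepsilon(1+t)$. Then $t\ge1/\varepsilon-1$, $x_i=O(\varepsilon t)$ for $i\ge2$, and $x_1\asymp t$. The first perturbed derivative must vanish, which means $(Ex+e)_1=0$. This forces $E_{11}=O(\varepsilon)$. Consequently
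$$\pi_\Omega(\varepsilon)=O(\varepsilon).$$

For the next two examples, recall the second sufficient condition for u.s.c. in [11, Theorem 3.1]:
$$\begin{aligned}&x^TDx<0\quad\text{for all }x\in C\setminus\{0\},\\&b^Tu+d^Tv>0\quad\text{for all nonzero }(u,v)\ge0\text{ with }A^Tu+F^Tv=0.\end{aligned}\tag{4.5}$$
Each example satisfies one line of (4.5) and the non-strict form of the other. In both, $S(p)=\emptyset$ and
$$P=\{x:x_i\ge0\text{ for }i\le n-\ell\},$$
so that $\ell=n-\operatorname{rank}F$. For $x\in S(p')$ we put $t=\|x\|$ and $\nu=F^Tv$. Then $\nu\ge0$, and $\nu_i=0$ whenever $x_i$ is unconstrained or nonzero.

*Example 2.* Let $0\le\ell\le n$, $f(x)=-\frac12\|x\|^2$, $A=0\in\mathbb R^{2\times n}$ and $b=(1,0)^T$. By Theorem 3.1(c), with $u=(0,1)^T$ and $\Gamma=C$, the map $S$ is not u.s.c. at $p$.

Let $x\in S(p')$. Feasibility gives $t\ge1/\varepsilon-1$. With $\lambda_i=\varepsilon u_i$, where the $u_i$ are now the multipliers of $x$, we have
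$$D'x+\varepsilon e=\lambda_1B_1^T+\lambda_2B_2^T+\nu.$$
Multiplying by $x$ and using complementarity, we get
$$\lambda_1(1/\varepsilon+h_1)+\lambda_2h_2\le-t^2/2,\qquad\text{so}\qquad\lambda_2\ge\frac{t^2}2+\frac{\lambda_1}{2\varepsilon}.$$
If $\nu_i=0$, then $\lambda_2|B_{2i}|\le2t+\lambda_1$, and therefore $B_{2i}=O(\varepsilon)$. There are at least $\max\{1,\ell\}$ such indices. Thus, for every $\Omega$,
$$\pi_\Omega(\varepsilon)=O\big(\varepsilon^{\max\{1,\ell\}}\big).$$

*Example 3.* Let $0\le\ell\le n-2$, $A=0\in\mathbb R^{1\times n}$, $b=1$ and
$$f(x)=-x_1x_2-\tfrac12x_2^2-\tfrac12\sum_{i\ge3}(x_i-x_1)^2.$$
For $\bar x=(1,0,1,\dots,1)^T$ we have $D\bar x=(0,-1,0,\dots,0)^T$. By Theorem 3.1(d), with $\Gamma=\{x\in P:x_2=0\}$, the map $S$ is not u.s.c. at $p$.

Let $x\in S(p')$ and $g=B^T$. Again $t\ge1/\varepsilon-1$, and for some $\lambda\ge0$,
$$D'x+\varepsilon e=\lambda g+\nu.\tag{4.6}$$
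Multiplication by $x$ gives $x^TD'x+\varepsilon e^Tx=\lambda(1/\varepsilon+h)\ge0$. Hence
$$2x_1x_2+x_2^2+\sum_{i\ge3}(x_i-x_1)^2\le2\varepsilon t^2.$$
It follows that $x_1\asymp t$, $x_2=O(\varepsilon t)$, and $x_i-x_1=O(\sqrt\varepsilon\,t)$ for $i\ge3$. In particular, $\nu_i=0$ for $i\ne2$.

The second coordinate of (4.6) gives $\lambda\ge x_1/2$. The coordinates $i\ge3$ then give $g_i=O(\sqrt\varepsilon)$. Multiplying (4.6) by $\bar x$ gives $\lambda g^T\bar x=-x_2+O(\varepsilon t)$, so $g^T\bar x=O(\varepsilon)$. These $n-1$ linear forms in $g$ are independent. Thus, for every $\Omega$,
$$\pi_\Omega(\varepsilon)=O\big(\varepsilon\cdot\varepsilon^{(n-2)/2}\big)=O(\varepsilon^{n/2}).$$

If $n/2>\max\{1,\ell\}$, then $\ell\le n-2$ and Example 3 is available. We have therefore proved the following.

**Theorem 4.2.** *The exponent in Theorem 4.1(ii) cannot be lowered for any $n\ge3$, even for canonical problems with exactly two KKT points. The exponent in Theorem 4.1(iii) cannot be lowered for any values of $n$ and $\operatorname{rank}F$. In particular, the best exponent for canonical problems with bounded KKT point set is $\max\{1,n/2\}$.*

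*Remark 3.* The bound $\gamma\varepsilon$ depends on the symmetry of $D$. Consider the linear complementarity problem in $(x,y)\in\mathbb R^k_+\times\mathbb R^k_+$ whose map has components $0$ for the variables $x_i$ and $x_i-x_{i+1}-y_i-1$ for the variables $y_i$, with indices modulo $k$. It has no solution. Adding $\varepsilon x_1$ to each of the last $k$ components creates the solution $x_i=1/\varepsilon$, $y=0$.

Now perturb the whole matrix and vector at random by at most $\varepsilon$, and suppose there is a solution of norm $t$. The last $k$ inequalities and their sum give $t\ge1/\varepsilon-1$, $y=O(\varepsilon t)$ and $x_i-x_1=O(\varepsilon t)$. So $x>0$, and the first $k$ perturbed components vanish. Hence all $k$ row sums of the upper left block of the normalized perturbation are $O(\varepsilon)$, an event of probability $O(\varepsilon^k)$. Thus no exponent independent of the dimension exists for nonsymmetric problems on the orthant.
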